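\documentclass{llncs}
\usepackage{times}
\usepackage{latexsym}
\usepackage{amsmath}
\begin{document}

\newtheorem{mytheorem}{Proposition}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}

\title{On the Power of Simple Orderings to Break\\ Row and Column Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
One way to break symmetry is to order all assignments and keep only the least member, or leader, of each symmetry class. An ordering is simple if we can convert between assignments and their positions in polynomial time. We ask how well a simple ordering can do on 0/1 matrices with row and column symmetry. We construct one whose leaders can be found in $2^{O(\sqrt{n}\log^{3/2}n)}$ time, where $n$ is the larger dimension. Under the Exponential Time Hypothesis, the leaders of the row-wise lexicographical ordering cannot even be recognized in $2^{o(n)}$ time. We also prove that some simple ordering has leaders that can be found in polynomial time if and only if graphs have a polynomial time canonical form.
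\end{abstract}

\section{Introduction}

Many constraint models contain a matrix of 0/1 variables whose rows and columns can be permuted freely (e.g.\ the incidence matrix of a block design) \cite{flener}. The standard remedy is to keep only the lexicographically least matrix in each symmetry class, but recognizing this matrix is intractable \cite{crawford}. Walsh asked whether another ordering would help \cite{walsh}. He called an ordering {\em simple} if the position of an assignment, and the assignment at a position, can both be computed in polynomial time. He showed that each simple ordering has a symmetry group on which it is intractable.

That group is chosen after the ordering. It is a conjugate of the row and column group by a permutation of complete assignments, so it need not permute rows and columns, or even variable-value pairs. For the row and column group itself, Narodytska and Walsh proved that finding the least member of a class is NP-hard with the Gray code and Snake-Lex orderings. They conjectured that other simple orderings are intractable too \cite{nw}.

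How well can a simple ordering do if we fix the row and column group first, and design the ordering to suit it? We give two answers for 0/1 matrices whose larger dimension is $n$. First, as far as polynomial time is concerned, nothing is lost by using a simple ordering. Some simple ordering lets us {\em recognize} least members in polynomial time iff some sound and complete symmetry breaking constraint can be checked in polynomial time. Some simple ordering lets us {\em find} them in polynomial time iff graphs have a polynomial time canonical form. Second, and with no assumptions, we construct a simple ordering whose least members can be found in $2^{O(\sqrt n\log^{3/2}n)}$ time. Under the Exponential Time Hypothesis (ETH), no $2^{o(n)}$ bound is possible for the row-wise lexicographical ordering. Assuming ETH, a change of simple ordering therefore does reduce the worst case complexity of breaking this symmetry.

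The closest earlier results concern graph isomorphism. Anders {\it et al.} showed that complete symmetry breaking of rows and columns in polynomial time would put graph isomorphism in coNP \cite{abr}. Canonical forms of graphs can be computed in $\exp(n^{1/2+o(1)})$ time \cite{bl}, and indeed in quasipolynomial time \cite{babai}. These algorithms do not supply a simple ordering, since their choices depend on groups that are not known to be computable in polynomial time. Our difficulty is that the ordering itself must be polynomial, and only the search for a least member may take longer. We know of no earlier simple ordering with a $2^{o(n)}$ bound. The gap between canonical forms and lexicographically first members of general equivalence relations was studied by Blass and Gurevich \cite{bg}.

\section{Background}

A matrix is always a 0/1 matrix with $m$ rows and $n$ columns. Transposing if necessary, we suppose $m\le n$. A {\em line} is a row or a column, identified by its index, and $V$ is the set of the $m+n$ lines. A symmetry $g$ permutes the rows and permutes the columns, with $(gA)_{g(i),g(j)}=A_{i,j}$. We write $[A]$ for the symmetry class of $A$. A constraint is {\em sound and complete} iff exactly one matrix in each class satisfies it. A {\em canonical form} is a function $\kappa$ that is constant on each class and has $\kappa(A)\in[A]$. Canonical forms of graphs are defined likewise for isomorphism classes.

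An {\em ordering} consists of a total order on the matrices of each shape. Positions are numbered from 0, and all algorithms are uniform in $m$ and $n$. The {\em leader} of a class is its least member. The {\em lexicographical} ordering compares matrices row by row. Once the order of the rows is fixed, sorting the columns gives the lexicographically least matrix. Lexicographical leaders can thus be found in polynomial time when $m$ is bounded \cite{knw}. We call a shape {\em large} iff $m\ge6$ and $n\ge n_0$, where $n_0$ is a sufficiently large constant. On the other shapes $m$ is bounded, and our constructions start from the lexicographical ordering. Logarithms are to base 2.

We need two standard tools. The first is colour refinement \cite{mckay}. We only consider partitions of $V$ in which no cell mixes rows with columns. A partition is {\em equitable} for $A$ iff the submatrix given by any cell of rows and any cell of columns has constant row sums and constant column sums. Given an ordered partition, colour refinement computes its coarsest equitable refinement in polynomial time. The result is again ordered, with each old cell replaced in place by its parts. Applying a symmetry to the input applies the same symmetry to the output.

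The second tool is the Schreier--Sims algorithm \cite{seress}. We store a coset $Jg$ of permutations of $V$ as $g$ together with generators of the group $J$. In polynomial time, we can reduce the generators to $O(|V|^2)$ in number. We can also compute the members of $Jg$ that extend a given partial map. These form a coset or the empty set.

\section{Turning codes into orderings}

A simple ordering must fill each of the $2^{mn}$ positions exactly once. This makes it awkward to move a set of preferred matrices to the front, as we may be unable to count them. We show that it is enough to compress them by one bit. The gaps that remain are filled with matrices whose leaders have been placed even earlier. For this we use the idea that simple counts identify the lines of a random matrix, as they do the vertices of a random graph \cite{bes}.

The first three rows of a matrix divide its columns into eight groups, one for each pattern of three bits. The {\em profile} of a later row is the vector that counts its ones in each group. A matrix is {\em typical} iff rows $4$ to $m$ have distinct profiles. It is an {\em anchor} iff these profiles strictly increase in lexicographical order. A class contains a typical matrix iff it contains an anchor. Let $\preceq_0$ list the anchors, then the other typical matrices, then the rest, with each part in lexicographical order.

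\begin{mytheorem}\label{base}
For large shapes:
\begin{enumerate}
\item[(a)] at least $2^{mn-1}$ matrices are typical but not anchors;
\item[(b)] the ordering $\preceq_0$ is simple;
\item[(c)] in polynomial time we can find the lexicographically least anchor in $[A]$, or report that there is none.
\end{enumerate}
\end{mytheorem}
\myproof
(a) Choose a matrix uniformly at random. By Chebyshev's inequality, all eight groups have at least $n/16$ columns with probability $1-O(1/n)$. The sum of $s$ random bits takes any given value with probability at most $s^{-1/2}$. Given groups of this size, two rows therefore share a profile with probability at most $(16/n)^4$. There are fewer than $n^2$ pairs of rows, so at least $3/5$ of all matrices are typical once $n\ge n_0$. The anchors form a fraction $1/(m-3)!\le1/6$ of these.

(b) We can convert between matrices and their lexicographical positions within a set if we can count the members of the set with any given prefix \cite{gs}. It suffices to do this for anchors and for typical matrices, since the other counts follow by subtraction.

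Suppose the prefix consists of $i\ge3$ complete rows, and the groups have sizes $s_1,\ldots,s_8$. There are at most $(n+1)^8$ profiles, and $\mu(p)=\prod_j\binom{s_j}{p_j}$ possible rows have profile $p$. If the prefix already violates the required condition, the count is zero. Otherwise, the number of anchors is the coefficient of $z^{m-i}$ in $\prod_p(1+\mu(p)z)$, where $p$ ranges over the profiles greater than all those used so far. The number of typical matrices is $(m-i)!$ times this coefficient, with $p$ now ranging over all unused profiles.

If the prefix ends inside a row after the third, we sum over the profile of that row. The number of ways to complete the row to a given profile is a product of binomial coefficients. If the prefix ends inside the first three rows, we sum over $(s_1,\ldots,s_8)$. The number of ways to complete three rows to given group sizes is found by dynamic programming over the columns, with the group sizes so far as the state.

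(c) Try every ordered triple of rows as the first three. If the other rows have distinct profiles, exactly one order of them gives an anchor. Permuting the columns of an anchor gives an anchor, so we sort the columns. Return the least matrix found.
\myqed

\medskip
A {\em code} for a set $\mathcal C$ of matrices is an injection $e$ from $\mathcal C$ into the strings of $mn-1$ bits, which we also read as binary numbers. It is {\em efficient} iff three operations take polynomial time: testing if $A\in\mathcal C$, computing $e(A)$, and finding the matrix with a given code or reporting that there is none.

\begin{mytheorem}\label{place}
Suppose that, for large shapes, $\mathcal C$ meets every class and has an efficient code $e$. Then there is a simple ordering on these shapes in which the leader of a class is its lexicographically least anchor if it has one, and otherwise its member of $\mathcal C$ with the least code.
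\end{mytheorem}
\myproof
Let $\alpha$ be the number of anchors. Starting from $\preceq_0$, exchange each $A\in\mathcal C$ that is not typical with the matrix at position $\alpha+e(A)$. By Proposition~\ref{base}(a), the latter is typical but not an anchor. As $e$ is injective, the exchanged pairs are disjoint. We can find the partner of a matrix, if it has one, by computing its code when it is not typical, and by decoding its position minus $\alpha$ when it is typical. The new ordering is therefore simple.

The anchors have not moved and still come first. This proves the claim for classes with an anchor. In any other class, no matrix is typical. Its members in $\mathcal C$ move to the positions $\alpha+e(A)<\alpha+2^{mn-1}$. Its other members stay at positions at least $\alpha+2^{mn-1}$.
\myqed

\medskip
The same construction works for a code that is not efficient. Each conversion between a matrix and its position then takes polynomial time plus $O(1)$ uses of the three operations.

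\section{Orderings and canonical forms}

We can now say exactly when a simple ordering breaks row and column symmetry in polynomial time. We start with recognizing leaders, which is the problem considered in \cite{walsh}.

\begin{mytheorem}\label{check}
There is a simple ordering whose leaders can be recognized in polynomial time iff there is a sound and complete constraint that can be checked in polynomial time.
\end{mytheorem}
\myproof
Being a leader is a sound and complete constraint, which gives one direction. Conversely, let $\mathcal C$ be the set of matrices that satisfy such a constraint, and consider a large shape. Two of the first three entries in the first row of $A\in\mathcal C$ are equal. Apply the first permutation of the first three columns that makes the first two entries equal. List the entries row by row and delete the first. Call the result $e(A)$.

This string determines $[A]$. Since $\mathcal C$ has one member in each class, $e$ is injective. To decode a string, we restore the deleted entry, try the six permutations, and test each result for membership of $\mathcal C$ and for having the given code. Thus $e$ is efficient, and we apply Proposition~\ref{place}. To recognize a leader, we compute the least anchor in its class. If there is none, we test membership of $\mathcal C$.
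\myqed

\medskip
If we can find representatives as well as check them, we can prescribe every leader.

\begin{mytheorem}\label{canon}
\begin{enumerate}
\item[(a)] For every canonical form $\kappa$ of matrices, there is an ordering in which the leader of $[A]$ is $\kappa(A)$, and each conversion between a matrix and its position takes polynomial time plus $O(1)$ evaluations of $\kappa$.
\item[(b)] There is a simple ordering whose leaders can be found in polynomial time iff graphs have a canonical form computable in polynomial time.
\end{enumerate}
\end{mytheorem}
\myproof
(a) On large shapes, apply the last construction to $\mathcal C=\{A\mid\kappa(A)=A\}$. On the other shapes, take the lexicographical ordering. We can find the leader $\lambda(A)$ of $[A]$ in polynomial time with at most one evaluation of $\kappa$. Now exchange the positions of $\lambda(A)$ and $\kappa(A)$ in every class.

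(b) The leaders of any ordering give a canonical form. By (a), it remains to reduce canonical forms of graphs and of matrices to each other. Given a graph on $v$ vertices, pad its vertex-edge incidence matrix with zero columns to width $v^2$. The canonical form of this matrix is the padded incidence matrix of an isomorphic graph, which we return. Given a matrix, take its bipartite graph, add a triangle, and join one corner to all the rows. The result has just one triangle, and just one of its corners has degree greater than 2. From the canonical form of this graph we can therefore recover the rows and the columns. We list them in the order of their labels.
\myqed

\medskip
Suppose we read the conjecture of Narodytska and Walsh as saying that no simple ordering has leaders that can be found in polynomial time. For 0/1 matrices, it is then equivalent to the statement that graphs have no polynomial time canonical form.

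Babai has given a canonical form of graphs computable in $\exp((\log n)^{O(1)})$ time \cite{babai}. By Proposition~\ref{canon}(a), there is an ordering for which both conversions, and finding leaders, take quasipolynomial time. This ordering is not known to be simple. We next give one that is.

\section{Breaking symmetry in subexponential time}

We will define a code that lists the entries of a matrix in an adaptive order. The order is chosen so that, at each moment, the part being read can be described by naming a small number of lines. This keeps the search for the least code small. Throughout this section the shape is large, and
$$d=\lceil\sqrt{n\log n}\,\rceil.$$

A {\em seed} is a list of $a\ge3$ distinct rows and $b\ge0$ distinct columns with $a+b\le4d+3$. It defines an ordered partition of $V$. First come the seed rows as singletons, then one cell with the other rows, then the seed columns as singletons. Last come the other columns, grouped and ordered by their patterns in the first three seed rows. Empty cells are omitted. Let $\Pi$ be the result of colour refinement on this partition. Ignoring order, $\Pi$ is the coarsest equitable partition in which the seed lines are singletons.

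For lines $u$ and $v$, possibly equal, let $\Pi^{u,v}$ be the coarsest equitable refinement of $\Pi$ in which $u$ and $v$ are singletons. The seed is {\em saturated} iff, for all $u$ and $v$, every cell $D$ of $\Pi$ contains a cell of $\Pi^{u,v}$ of size at least $|D|-d$. This can be tested in polynomial time. It implies:
\begin{equation}\label{gap}
\text{if $Y\subseteq D$ is a union of cells of $\Pi^{u,v}$, then $|Y|\le d$ or $|D\setminus Y|\le d$.}
\end{equation}
The next result is a variant of Zemlyachenko's degree reduction \cite{zkt,bl}.

\begin{mytheorem}\label{seed}
Every matrix has a saturated seed.
\end{mytheorem}
\myproof
Start with any three rows. Let $\Phi$ be the sum, over all lines, of the logarithm of the size of the cell of $\Pi$ containing the line. Then $0\le\Phi\le2n\log n\le2d^2$. Suppose $u$, $v$ and $D$ violate saturation. Adding $u$ and $v$ to the seed replaces $\Pi$ by $\Pi^{u,v}$. More than $d$ members of $D$ lie outside its largest new cell, and each of these is now in a cell of size at most $|D|/2$. Hence $\Phi$ falls by more than $d$. This can happen at most $2d$ times.
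\myqed

\medskip
A matrix is {\em $(a,b)$-arranged} iff its first $a$ rows and first $b$ columns form a saturated seed, and the cells of $\Pi$, in their order, are consecutive intervals of rows and then of columns. Let $\mathcal C$ be the set of matrices that are arranged for some $(a,b)$. By Proposition~\ref{seed}, $\mathcal C$ meets every class.

The {\em header} of an $(a,b)$-arranged matrix records $a$, $b$, the partition $\Pi$ and the first three rows. The boundaries of the cells take $m+n\le2n$ bits. The columns outside the seed are sorted by their patterns in the first three rows, so these rows are described by $3b$ bits and eight counts. The total is at most $2n+O(d)$ bits. As $n\ge n_0$, we can pad the header to exactly $3n-1$ bits.

The other entries are read by queries. For a line $u$ and a cell $D$ of $\Pi$ on the opposite side, the {\em query} $(u,D)$ returns the entries where $u$ meets $D$, in index order. If at most half of these entries are 1, let $N_D(u)$ be the set of lines in $D$ where the entry is 1. Otherwise, let it be the set where the entry is 0. We call these lines {\em neighbours} of $u$, and write $N_D(X)=\bigcup_{u\in X}N_D(u)$.

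The {\em scan} of a matrix divides the lines into {\em layers}, and runs in {\em phases} until every line is in a layer. A phase takes as its {\em root} the first line $r$ not yet in a layer, and creates the layer $\{r\}$. It then processes its layers in order of creation until none is left. To process a layer $X$, it first lists $X$ as described below. It then does the following for each cell $D$ on the opposite side, in order:
\begin{enumerate}
\item query $(u,D)$ for each $u\in X$, following the list;
\item if some members of $N_D(X)$ are not yet in a layer, make them a new layer whose {\em parent} is $X$.
\end{enumerate}

To list $X$, let $\{r\}=X_0,X_1,\ldots,X_p=X$ be the chain of layers in which each is the parent of the next. For $u\in X_i$, let $\Delta(u)$ be the set of lines in $X$ that can be reached from $u$ by stepping to a neighbour in $X_{i+1}$, then to one in $X_{i+2}$, and so on. Thus $\Delta(r)=X$, and $\Delta(u)=\{u\}$ for $u\in X$. These sets are known from earlier answers. If $|X|\le d$, we list $X$ in index order. Otherwise, take the largest $i$ for which some $u\in X_i$ has $|\Delta(u)|>d$, and take the first such $u$. Note that $i<p$. Let $v_1,\ldots,v_q$ be the neighbours of $u$ in $X_{i+1}$, in index order. We list $\Delta(v_1)$, then the new members of $\Delta(v_2)$, and so on, and finish with $X\setminus\Delta(u)$. Each of these pieces is listed in index order.

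The {\em transcript} is the concatenation of the answers, leaving out entries in the first three rows and entries that have appeared before. It has $(m-3)n$ bits. For $B\in\mathcal C$, let $e(B)$ be the header followed by the transcript. If $B$ is arranged for several pairs $(a,b)$, we take the least such string.

This is an efficient code. There are only polynomially many pairs $(a,b)$, so we can test membership and compute $e$ in polynomial time. Each query is determined by $\Pi$ and the earlier answers. From a header and a transcript we can therefore replay the scan and rebuild the matrix. To decode an arbitrary string, we attempt this and check that the result is in $\mathcal C$ and has the given code.

Now let $B$ be arranged. As $\Pi$ is equitable, the fraction of ones between two cells is the same in each of their rows and columns. Being neighbours is therefore symmetric, and defines a graph $\Gamma(B)$ on $V$. The layers of each phase make up one connected component of this graph.

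\begin{mytheorem}\label{short}
In an arranged matrix, every set $N_D(u)$ has at most $d$ members. Every initial segment of the list of a layer has the form $E\cup\bigcup_{v\in U}\Delta(v)$ with $|U|\le d$ and $|E|\le d$.
\end{mytheorem}
\myproof
Let $\Pi'$ be any equitable refinement of $\Pi$. Two lines in the same cell of $\Pi'$ have equally many neighbours in each cell of $\Pi'$. Hence, if $Y$ is a union of cells of $\Pi'$ on the side opposite to $D$, then $N_D(Y)$ is also a union of cells of $\Pi'$. In particular, $N_D(u)$ is a union of cells of $\Pi^{u,u}$. It contains at most half of $D$, so (\ref{gap}) gives $|N_D(u)|\le d$.

The second claim is immediate for a layer $X$ with $|X|\le d$. Otherwise, let $r$ be the root and $u$ the line chosen when listing $X$. Each layer of the phase after $\{r\}$ is obtained by taking neighbours of an earlier layer and removing earlier layers of the same phase. By induction, all these layers are unions of cells of $\Pi^{r,u}$. So is $\Delta(u)$, since it is obtained from $\{u\}$ by repeatedly taking neighbours and intersecting with a layer. Now $X$ lies in one cell of $\Pi$, and $|\Delta(u)|>d$. Hence (\ref{gap}) gives $|X\setminus\Delta(u)|\le d$.

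By the first claim, $q\le d$. By the choice of $i$, each $\Delta(v_j)$ has at most $d$ members. An initial segment thus consists of $\Delta(v_1)\cup\cdots\cup\Delta(v_j)$ for some $0\le j\le q$, and at most $d$ further lines.
\myqed

\medskip
Let $H$ be the group of symmetries that map each cell of $\Pi$ onto itself. If $B$ is $(a,b)$-arranged, then so is every matrix in $HB=\{gB\mid g\in H\}$, with the same header. We minimize the transcript over $HB$ by dynamic programming over cosets, a technique used for hypergraphs by Luks \cite{luks} (see also \cite{sw}).

\begin{mytheorem}\label{min}
Given an $(a,b)$-arranged matrix $B$, we can find the member of $HB$ with the least transcript in $n^{O(d)}$ time.
\end{mytheorem}
\myproof
Call this member $B^*$. For $g\in H$ we have $\Gamma(gB)=g\Gamma(B)$. The fraction of ones between two cells is the same throughout $HB$, so a member of $HB$ is determined by its graph.

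We work one phase at a time. At the start of a phase we hold a member of $HB$, which we again call $B$, and the set $W$ of lines covered by the earlier phases of its scan. We maintain the invariant $B^*\in H_WB$, where $H_W$ is the subgroup of $H$ that fixes each line in $W$. Initially $W$ is empty. As $W$ is a union of components of $\Gamma(B)$, all matrices in $H_WB$ have the same entries in the lines of $W$. Their scans therefore agree so far, and choose the same next root $r$.

Let $\Lambda_0=H_W$. Suppose that the scans of $gB$, for $g\in\Lambda_t$, agree on the first $t$ queries and answers of this phase. Then they all end the phase, or they all make the same next query. In the latter case, let $\Lambda_{t+1}$ consist of those $g\in\Lambda_t$ that give the lexicographically least answer. Entries left out of the transcript are the same for all $g\in\Lambda_t$. Hence $B^*\in\Lambda_tB$ for every $t$.

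\smallskip
(Cosets) Let $P_t$ be the set of the first $t$ queries of the phase. The group $H$ acts on queries by $g(u,D)=(g(u),D)$. We call $g^{-1}P_t$ the {\em footprint} of $g\in\Lambda_t$. Let $K_t$ be the subgroup of $H_W$ that maps $P_t$ onto itself and preserves the partial matrix formed by the $t$ answers.

If $g,g'\in\Lambda_t$ have the same footprint, then $g'g^{-1}$ preserves $P_t$ and maps $gB$ to $g'B$. Both matrices extend this partial matrix, so $g'g^{-1}\in K_t$. Conversely, let $g\in\Lambda_t$ and $h\in K_t$. Then $hgB$ and $gB$ give the same answer to each query in $P_t$, so their scans agree on these $t$ queries. Thus $hg$ lies in $\Lambda_t$ and has the same footprint as $g$. It follows that the members of $\Lambda_t$ with a given footprint form one coset of $K_t$. We store $\Lambda_t$ as a list of these cosets with their footprints.

\smallskip
(Counting) There is one footprint for $t=0$. For $t>0$, suppose the $t$th query is made for the layer $X$ and the cell $D$. Then $P_t$ consists of all queries for the earlier layers of the phase, the queries for $X$ and the cells before $D$, and the queries $(u,D)$ for $u$ in an initial segment of the list of $X$. Describe this segment by the sets $U$ and $E$ in the proof of Proposition~\ref{short}. They are the same for all $g\in\Lambda_t$.

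The layers of a phase, their parents, their order of creation and the sets $\Delta$ depend only on the graph, the ordered cells and the root. They do not depend on the indices of lines within cells. Now $g^{-1}$ is an isomorphism from $\Gamma(gB)$ to the fixed graph $\Gamma(B)$, and it preserves each cell. The footprint $g^{-1}P_t$ is therefore determined by the values of $g^{-1}$ on $\{r\}\cup U\cup E$. Hence there are at most $n^{2d+1}$ footprints.

\smallskip
(Updating) Let the next query be $(u,D)$. Consider each stored coset, each line $u'$ in the cell of $u$, and each injection $f:N_D(u')\rightarrow D$, where neighbours are taken in $B$. Compute the members of the coset that map $u'$ to $u$ and extend $f$. By Proposition~\ref{short}, this splits each coset into at most $n^{d+1}$ smaller cosets. On each of them, the answer and the new footprint are constant.

We keep the cosets with the least answer, and merge those with the same footprint. If $J_1g_1,\ldots,J_sg_s$ are to be merged, we already know that their union is a coset $K_{t+1}g_1$. The group $K_{t+1}$ is then generated by the groups $J_i$ and the elements $g_ig_1^{-1}$. We reduce these generators to polynomially many. The whole update takes $n^{O(d)}$ time.

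\smallskip
(Ending a phase) Suppose the phase ends after $t$ queries. Let $W'$ be $W$ together with the layers of this phase, and choose any $g_0\in\Lambda_t$. Colour each line by its cell. For any $g\in\Lambda_t$, the coloured graphs $\Gamma(g_0B)$ and $\Gamma(gB)$ are isomorphic. They therefore have equally many components of each coloured isomorphism type. In both graphs $W'$ is a union of components, and the graphs coincide on $W'$. Their remaining components can thus be paired off by isomorphisms that preserve colours. Together with the identity on $W'$, these give $h\in H_{W'}$ with $hg_0B=gB$. In particular, $B^*\in H_{W'}g_0B$. The invariant holds if we continue with $g_0B$ and $W'$.

When $W=V$, the matrix we hold is $B^*$. A scan makes $O(n^2)$ queries, so the total time is $n^{O(d)}$.
\myqed

\medskip
Putting these pieces together gives our main result.

\begin{mytheorem}\label{main}
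There is a simple ordering on 0/1 matrices for which the leader of any matrix under row and column symmetry can be found in $2^{O(\sqrt n\log^{3/2}n)}$ time, where $n$ is the larger dimension.
\end{mytheorem}
\myproof
On shapes that are not large, use the lexicographical ordering. On large shapes, apply Proposition~\ref{place} to the code $e$ of this section. If $[A]$ contains an anchor, Proposition~\ref{base}(c) finds its leader. Otherwise, we need the arranged member of $[A]$ with the least code.

Enumerate the $n^{O(d)}$ seeds of $A$, and keep the saturated ones. For each of these, permute $A$ so that the cells of its partition become consecutive intervals in their given order. This gives an arranged matrix $B$, and the matrices obtainable from this seed are exactly those in $HB$. Every $(a,b)$-arranged matrix $gA$ arises in this way, from the seed that $g$ maps onto the first $a$ rows and first $b$ columns. The header is constant on $HB$, and Proposition~\ref{min} finds the least transcript. The least header and transcript over all the seeds is thus the least code in $[A]$. The total time is $n^{O(d)}=2^{O(\sqrt n\log^{3/2}n)}$.
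\myqed

\medskip
By contrast, we prove in the Appendix that lexicographical leaders cannot be recognized in $2^{o(n)}$ time under ETH. Narodytska and Walsh reduce finding lexicographical leaders to finding Gray code leaders, and to finding Snake-Lex leaders \cite[Propositions 4 and 5]{nw}. Their reductions increase the larger dimension by only a constant factor. Under ETH, the leaders of those two orderings cannot be found in $2^{o(n)}$ time either.

\section{Conclusions}

We have studied simple orderings designed for the row and column symmetry of 0/1 matrices. First, we showed that some simple ordering has leaders that can be found in polynomial time exactly when graphs have a polynomial time canonical form. Second, we constructed a simple ordering whose leaders can be found in subexponential time. Under ETH, this is impossible for the lexicographical, Gray code and Snake-Lex orderings. These are worst case results about complete assignments, and we make no claim about propagation. Our time bound is also compatible with NP-hardness. It remains open whether some simple ordering has leaders that can be found in quasipolynomial time.

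\section*{Appendix: Lexicographical lower bound}

ETH states that, for some $\delta>0$, 3-SAT on $v$ variables cannot be decided in $O(2^{\delta v})$ time. By the sparsification lemma, it rules out $2^{o(v+k)}$ time for formulae with $v$ variables and $k$ clauses \cite{ipz}. We therefore need a reduction in which both dimensions of the matrix are linear in $v+k$.

\begin{mytheorem}
Under ETH, we cannot decide in $2^{o(n)}$ time whether an $n$ by $n$ 0/1 matrix is the lexicographical leader of its class.
\end{mytheorem}
\myproof
By complementing all entries, we may ask whether a matrix is the greatest in its class. Given a 3-SAT formula $\varphi$ and a new variable $z$, we form a list of constraints $Q_1,\ldots,Q_c$. It has $C\vee z$ for each clause $C$, then $z=0$, and then $x=1$ for each variable $x$ of $\varphi$. We pad each scope to exactly four distinct variables. The {\em score} of an assignment is the vector of the truth values of these constraints. If $\varphi$ is unsatisfiable, the all-ones assignment is the only one with the lexicographically greatest score. If $\varphi$ is satisfiable, another assignment has a greater score.

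\smallskip
(Construction) An {\em item} is a constraint $Q_j$ together with one of the 16 assignments to its scope. Distinct items of the same constraint are {\em siblings}. The columns come in blocks, in the following order. There is a block of two columns for the two literals of each variable, then a block with a column $a_y$ for each item $y$, then a block with a column $b_y$ for each item $y$. The rows also come in blocks, in this order:
\begin{enumerate}
\item a block with a row for each item $y$, with ones at $a_y$ and at every $b_{y'}$ with $y'\ne y$;
\item a block with a row for each item $y$, with ones at $a_y$ and at $b_{y'}$ for each sibling $y'$;
\item for each $j=1,\ldots,c$, a block with a row for each item $y$ of $Q_j$, with ones at $a_y$ and at the four literals that $y$ makes true;
\item a single row, with a one at $a_y$ iff $y$ satisfies its constraint.
\end{enumerate}
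All other entries are zero. For now, we permute lines only within their blocks, and maximize the blocks of rows in turn.

The first block is greatest when its $i$th row has its one in the $i$th $a$-column, and its zero in the $i$th $b$-column from the end. This can be achieved iff the $b$-columns are in the reverse order of the $a$-columns.

The rows of the second block are sorted by their $a$-columns. The first row is greatest when the siblings of its item occupy the first 15 $b$-positions, and hence the last 15 $a$-positions. Inductively, for $i\le c$, the item at the $i$th $a$-position belongs to a new constraint, and its siblings occupy the next 15 $b$-positions. The $a$-positions are thus divided into $c$ fixed {\em slots}. Slot $i$ consists of position $i$ and 15 positions beyond $c$, and holds the items of one constraint. Every allocation of constraints to slots, with any order inside each slot, gives the same second block.

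Let $\theta$ be the assignment that makes true the first literal column of each variable. Consider the block for $Q_j$. Whatever $\theta$ is, its rows show the same 16 distinct vectors on the literal columns. These vectors decide the order of the rows, and the item that agrees with $\theta$ comes first. By induction on $j$, this block is greatest exactly when $Q_j$ takes slot $j$, with its items in the order of these rows. The resulting block does not depend on $\theta$.

Thus each $\theta$ gives exactly one arrangement that maximizes all rows but the last, and there are no others. The last row is zero on the literal columns and continues with the score of $\theta$. Let $M$ be the arrangement for the all-ones assignment. We can construct $M$ in polynomial time, and it is greatest under permutations within blocks iff $\varphi$ is unsatisfiable.

\smallskip
(Enforcing the blocks) In front of $M$, add a marker column for each block of rows, in order, with ones in just the rows of that block. Treat each marker as a block of columns. Suppose there are now $w$ columns in $s$ blocks. Add $w+1$ zero columns in front. Then add $s+1$ rows on top. For $i=0,\ldots,s$, the $i$th of these has ones exactly in the $w+1$ new columns and in the first $s-i$ blocks. Finally, append zero rows or zero columns to make the matrix square.

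The new top rows have nested supports, and each has more ones than any other kind of row. After some of them have been placed, the heaviest remaining one can still have all its ones at the left. In the greatest matrix of the class they therefore come first, in the given order. This forces the blocks of columns into their given order. The markers then do the same for the blocks of rows. Hence the enlarged matrix is the greatest in its class iff $\varphi$ is unsatisfiable. Its dimension is $O(v+k)$.
\myqed

\begin{thebibliography}{10}

\bibitem{flener}
Flener, P., Frisch, A., Hnich, B., Kiziltan, Z., Miguel, I., Pearson, J., Walsh, T.:
Breaking row and column symmetries in matrix models.
In: Proc. of CP 2002, Springer (2002)

\bibitem{crawford}
Crawford, J., Ginsberg, M., Luks, E., Roy, A.:
Symmetry-breaking predicates for search problems.
In: Proc. of KR '96 (1996) 148--159

\bibitem{walsh}
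Walsh, T.:
On the complexity of breaking symmetry.
arXiv:2005.08954 (2020)

\bibitem{nw}
Narodytska, N., Walsh, T.:
Breaking symmetry with different orderings.
In: Proc. of CP 2013, Springer (2013). arXiv:1306.5053

\bibitem{abr}
Anders, M., Brenner, S., Rattan, G.:
The complexity of symmetry breaking beyond lex-leader.
In: Proc. of CP 2024 (2024). arXiv:2407.04419

\bibitem{bl}
Babai, L., Luks, E.:
Canonical labeling of graphs.
In: Proc. of STOC 1983 (1983) 171--183

\bibitem{babai}
Babai, L.:
Canonical form for graphs in quasipolynomial time: preliminary report.
In: Proc. of STOC 2019 (2019) 1237--1246

\bibitem{bg}
Blass, A., Gurevich, Y.:
Equivalence relations, invariants, and normal forms.
SIAM Journal on Computing \textbf{13}(4) (1984) 682--689

\bibitem{knw}
Katsirelos, G., Narodytska, N., Walsh, T.:
On the complexity and completeness of static constraints for breaking row and column symmetry.
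In: Proc. of CP 2010, Springer (2010). arXiv:1007.0602

\bibitem{mckay}
McKay, B.:
Practical graph isomorphism.
Congressus Numerantium \textbf{30} (1981) 45--87

\bibitem{seress}
Seress, \'A.:
Permutation Group Algorithms.
Cambridge University Press (2003)

\bibitem{bes}
Babai, L., Erd\H{o}s, P., Selkow, S.:
Random graph isomorphism.
SIAM Journal on Computing \textbf{9}(3) (1980) 628--635

\bibitem{gs}
Goldberg, A., Sipser, M.:
Compression and ranking.
SIAM Journal on Computing \textbf{20}(3) (1991) 524--536

\bibitem{zkt}
Zemlyachenko, V., Korneenko, N., Tyshkevich, R.:
Graph isomorphism problem.
Journal of Soviet Mathematics \textbf{29} (1985) 1426--1481

\bibitem{luks}
Luks, E.:
Hypergraph isomorphism and structural equivalence of Boolean functions.
In: Proc. of STOC 1999 (1999) 652--658

\bibitem{sw}
Schweitzer, P., Wiebking, D.:
A unifying method for the design of algorithms canonizing combinatorial objects.
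In: Proc. of STOC 2019 (2019). arXiv:1806.07466

\bibitem{ipz}
Impagliazzo, R., Paturi, R., Zane, F.:
Which problems have strongly exponential complexity?
Journal of Computer and System Sciences \textbf{63}(4) (2001) 512--530

\end{thebibliography}

\end{document}
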